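# LINEAR TILTS THAT RESTORE EXISTENCE IN NONCONVEX VARIATIONAL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** One arbitrarily small linear term is shown to make a whole class of nonconvex problems of Bolza solvable at once. The class consists of the coercive problems whose integrands are finite, locally bounded, lower semicontinuous in the velocity, and have a prescribed modulus of continuity in time and state. A Brownian path provides such a term when the modulus is $o(\sqrt{h\log\log(1/h)})$, and this rate is sharp. For the Lipschitz modulus the terms that work are characterized: they are those that make the Weierstrass inequality strict along all arcs. A term with the same effect is constructed for scalar double integrals with power growth of order greater than two.

## 1 Introduction

By an arc we mean an element of $W_1^1$, the space of absolutely continuous functions from $[0,1]$ to $R^n$. Given a bounded measurable function $a:[0,1]\to R^n$, called a *tilt*, we consider the minimization over all arcs of

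$$J_a(x)=l(x(0),x(1))+\int_0^1\big[L(t,x(t),\dot x(t))-\langle a(t),\dot x(t)\rangle\big]\,dt. \tag{1}$$

For $a=0$ this is the generalized problem of Bolza. If $L(t,x,y)$ is not convex in $y$, there may be no minimizer, however smooth and coercive the data. The standard instance is $L=(y^2-1)^2+x^2$ with zero endpoints.

Ioffe and Rockafellar [12] treated finite integrands that are Lipschitz in $x$ but only lower semicontinuous in $y$. They proved that a minimizer $x$ is accompanied by an arc $p$ satisfying an Euler inclusion and the Weierstrass condition. For (1), the latter says that for almost every $t$ the velocity $\dot x(t)$ minimizes

$$y\mapsto L(t,x(t),y)-\langle p(t)+a(t),y\rangle. \tag{2}$$

A central device in their proof is the addition of $\epsilon|y-\dot x(t)|^2$ to the integrand, which makes the optimal velocity an exposed point. That term is fitted to a minimizer already in hand. We ask whether a single term, fixed before the problem is given, can expose the optimal velocities of all problems. This would also settle existence, since a relaxed minimizer can mix velocities only at times when (2) has several minimizers.

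Existence without convexity has mostly been sought through special structure. Cellina and Colombo [4], for example, obtained it for sums $g(t,x)+h(t,y)$ with $g$ concave in $x$. For multiple integrals see Friesecke [9], where nonattainment under affine boundary data is characterized.

Another line of work uses perturbations. The method of Ekeland and Lebourg [8] gives, for a fixed problem, a residual set of linear perturbations under which a solution exists. Ioffe and Zaslavski [13] proved generic well-posedness under perturbations of the integrand; see also the survey [15]. The good perturbations there depend on the problem, and uncountably many residual sets need not have a common point. The closest result we know with the order of quantifiers wanted here is that of Cellina and Mariconda [5]. For $n=1$ they found a dense set of continuous functions $g$ such that $g(x)+h(y)$ gives a solvable problem for every lower semicontinuous coercive $h$. No other dependence on time or state is allowed.

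The idea that a rough direction exposes points of a moving convex set comes from Bressan [2], who used a generic continuous direction to select extremal solutions of a given differential inclusion. Bressan and Staicu [3] used a Brownian direction for Lipschitz inclusions. In those papers the direction is prescribed. In (2) it is shifted by an unknown multiplier, which need not exist as an arc when $L$ is not Lipschitz in $x$. There is also an analogy with pathwise regularization by noise for differential equations [10].

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at $0$. Our assumptions are as follows.

$(A_1)$ $l$ is lower semicontinuous (l.s.c.), bounded below, and possibly but not identically $\infty$. Also $l(\xi,\eta)\to\infty$ as $\min\{|\xi|,|\eta|\}\to\infty$.

$(A_2)$ $L$ is finite, bounded on bounded sets, and l.s.c. in $y$. Also $L(t,x,y)\ge\theta(|y|)$, where $\theta$ is bounded below and $\theta(s)/s\to\infty$ as $s\to\infty$.

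$(A_3)$ For every $N$ there is a $k$ such that
$$|L(t,x,y)-L(t',x',y)|\le k\,\omega(|t-t'|+|x-x'|)\quad\text{when } |x|,|x'|,|y|\le N.$$

Fixed endpoints are covered. Nothing is assumed about the growth of $k$ with $N$, so the Lavrentiev phenomenon is not excluded. We call $a$ *$\omega$-universal* if $J_a$ attains its minimum whenever $(A_1)$–$(A_3)$ hold. Set $\Lambda(h)=\sqrt{h\log\log(1/h)}$ for small $h>0$.

**Theorem 1** *(a) For every modulus $\omega$ there are continuous $\omega$-universal tilts of arbitrarily small supremum norm.*

*(b) With probability one, a Brownian path in $R^n$ is $\omega$-universal for every modulus with $\lim_{h\to0}\omega(h)/\Lambda(h)=0$, and for no modulus with $\liminf_{h\to0}\omega(h)/\Lambda(h)>0$.*

*For the universal tilts obtained in (a) and (b), every minimizing sequence has a subsequence converging to a minimizer in the norm of $W_1^1$.*

The null set in (b) does not depend on the problem, which may therefore be chosen after the path has been seen. Hölder exponent $1/2$ is covered, and no smaller exponent is. For the Lipschitz modulus we can identify all universal tilts.

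**Theorem 2** *Let $\omega(h)=h$. The following properties of a tilt $a$ are equivalent:*

*(a) $a$ is $\omega$-universal;*

*(b) whenever $H(t,q)$ is locally Lipschitz on $[0,1]\times R^n$ and convex in $q$, the function $H(t,\cdot)$ is differentiable at $a(t)$ for almost every $t$;*

*(c) whenever $L$ satisfies $(A_2)$, $(A_3)$ and $x,p$ are arcs, the function (2) has exactly one minimizer for almost every $t$.*

*For $n=1$ they hold if and only if $a$ agrees with no Lipschitz function on a set of positive measure.*

Theorem 2 rests on a contrast: $p$ is absolutely continuous, so it cannot cancel the roughness of $a$. For multiple integrals the multiplier is constrained only through its divergence and can be very rough itself. Universal tilts nevertheless exist in two variables.

Let $\Omega\subset R^2$ be a bounded Lipschitz domain and let $\gamma>2$. For scalar functions $u\in W^1_\gamma(\Omega)$ consider

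$$J_a(u)=\int_\Omega\big[L(z,u,\nabla u)-\langle a(z),\nabla u\rangle\big]\,dz \tag{3}$$

under the following assumptions.

$(B_1)$ $L$ is l.s.c. in $y$, and $L(z,u,y)\ge c|y|^\gamma-C$ for some constants $c>0$ and $C$.

$(B_2)$ For every $R$ there is a $k$ such that, when $|u|,|u'|\le R$, one has $L(z,u,y)\le k(1+|y|^\gamma)$ and
$$|L(z,u,y)-L(z',u',y)|\le k\,\omega(|z-z'|+|u-u'|)(1+|y|^\gamma).$$

**Theorem 3** *For every modulus $\omega$ there is a continuous field $a:R^2\to R^2$, of arbitrarily small supremum norm, with the following property. For all $\Omega$, $\gamma>2$ and $L$ as above, and all $u_0\in W^1_\gamma(\Omega)$, the functional (3) attains its minimum among the functions with boundary values $u_0$. Every minimizing sequence has a subsequence converging to a minimizer in $W_1^1(\Omega)$.*

In each case we show that relaxed minimizers are ordinary. For Theorem 1 we replace the adjoint arc by a constant multiplier on each short interval and estimate the resulting error in the Weierstrass inequality. Theorem 2 uses the necessary condition of [12]. Theorem 3 uses no multiplier. Its tilt is built from Rudin–Shapiro polynomials, which contain waves of nearly every direction and yet stay uniformly small. The last section gives examples marking the limits of the results.

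## 2 Relaxation – An Approximate Weierstrass Condition

Assume $(A_1)$–$(A_3)$. A *relaxed arc* is a pair $(x,\mu)$, where $x$ is an arc and $\mu_t$ is a measurable family of probability measures on $R^n$ with barycenters $\dot x(t)$. Its cost is

$$\bar J_a(x,\mu)=l(x(0),x(1))+\int_0^1\!\!\int\big[L(t,x(t),y)-\langle a(t),y\rangle\big]\,d\mu_t(y)\,dt .$$

It is *ordinary* if almost every $\mu_t$ is a Dirac measure.

**Lemma 1** *The functional $\bar J_a$ attains its minimum. If all its minimizers are ordinary, then $J_a$ attains its minimum, and every minimizing sequence for $J_a$ has a subsequence converging in $W_1^1$ to a minimizer.*

**Proof.** Along a sequence $(x^\nu,\mu^\nu)$ of bounded cost, $(A_1)$ and $(A_2)$ make the $x^\nu$ bounded and equicontinuous, and make $|y|$ uniformly integrable with respect to $d\mu^\nu_t\,dt$. The integrand is bounded below and l.s.c. in $(x,y)$. By the compactness and lower semicontinuity theorems for Young measures (see [1]), a subsequence converges to a relaxed arc whose cost is at most the lower limit of the costs. This proves the first claim.

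If the relaxed minimizers are ordinary, then $\min\bar J_a=\min J_a$. A minimizing sequence for $J_a$ thus has a subsequence converging to an ordinary relaxed minimizer. Convergence to Dirac measures means that the velocities converge in measure, and hence in $L_1$ by uniform integrability. ∎

Let $(x,\mu)$ be a relaxed minimizer, and let $x$ be differentiable at $t_0\in(0,1)$. Put

$$f(y)=L(t_0,x(t_0),y),\qquad H(q)=\max_y\{\langle q,y\rangle-f(y)\},$$
$$G(q,y)=f(y)+H(q)-\langle q,y\rangle\ge0 .$$

**Lemma 2** *For every $N$ there is a $C$ with the following property. For all small $h>0$ there is a vector $p$ such that*

$$\int_{t_0}^{t_0+h}\!\!\int_{|y|\le N}G(p+a(t),y)\,d\mu_t(y)\,dt\le Ch\,\omega(h).$$

**Proof.** Constants below are independent of $h$. Let $I=[t_0,t_0+h]$. On $I$ we have $|x(t)-x(t_0)|\le Ch$, so $v=(x(t_0+h)-x(t_0))/h$ is bounded. The function $H$ is finite and convex, and $H(q)\ge R|q|-\sup_{|y|\le R}f(y)$ for every $R$. Hence

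$$p\mapsto\frac1h\int_IH(p+a(t))\,dt-\langle p,v\rangle$$

has a minimizer $p$ with $|p|\le C$. Writing $q(t)=p+a(t)$, we get $hv\in\int_I\partial H(q(t))\,dt$.

Now $\partial H(q)$ is the convex hull of the compact set $\{y:G(q,y)=0\}$, and these sets are bounded uniformly for bounded $q$. By Lyapunov's convexity theorem there is a measurable $w$ on $I$ with

$$|w(t)|\le C,\qquad G(q(t),w(t))=0,\qquad \int_Iw\,dt=hv.$$

The arc $\tilde x(t)=x(t_0)+\int_{t_0}^tw$ has the same endpoints on $I$ as $x$. Minimality and $(A_3)$ give

$$\int_I\!\int\big[L(t,x,y)-\langle q,y\rangle+H(q)\big]d\mu_t\,dt\le\int_I\big[L(t,\tilde x,w)-\langle q,w\rangle+H(q)\big]dt\le Ch\,\omega(h).$$

We may enlarge $N$ so that, by $(A_2)$, the integrand on the left is nonnegative for $|y|>N$. For $|y|\le N$ it is at least $G(q(t),y)-C\omega(h)$. The lemma follows. ∎

Call $a$ *$\omega$-flat at $t_0$* if there is a unit vector $e$ with the following property. For each $\epsilon\in(0,1)$ there is an $M$ such that, for all small $h$, some set $E\subset[t_0,t_0+h]$ of measure at least $(1-\epsilon)h$ satisfies

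$$|\langle a(t)-a(s),e\rangle|\le\epsilon|a(t)-a(s)|+M\omega(h)\quad\text{for all } s,t\in E. \tag{4}$$

**Proposition 1** *If the points at which $a$ is $\omega$-flat form a null set, then every relaxed minimizer is ordinary.*

**Proof.** Almost every $t_0$ is a point of differentiability of $x$ and a Lebesgue point of $t\mapsto\mu_t(B)$ for all open balls $B$ with rational center and radius. Suppose that for such a $t_0$ the support of $\mu_{t_0}$ contains two points $y_1\ne y_2$. We show that $a$ is $\omega$-flat at $t_0$, with $e=(y_1-y_2)/|y_1-y_2|$.

Given $\epsilon$, choose rational balls $B_i\ni y_i$ of diameter less than $\epsilon|y_1-y_2|/2$. Put $\delta=\frac12\min_i\mu_{t_0}(B_i)>0$. Apply Lemma 2 with $N$ so large that $|y|\le N$ on both balls, and write $q(t)=p+a(t)$.

For small $h$, the Lebesgue point property and Chebyshev's inequality give a set $E\subset[t_0,t_0+h]$ of measure at least $(1-\epsilon)h$ on which

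$$\mu_t(B_i)\ge\delta,\qquad\int_{B_i}G(q(t),y)\,d\mu_t(y)\le 2C\omega(h)/\epsilon\qquad(i=1,2).$$

So for $t\in E$ there are points $y_i(t)\in B_i$ with $G(q(t),y_i(t))\le M'\omega(h)$, where $M'=2C/(\epsilon\delta)$.

The inequality $G(q,y')+G(q',y)\ge0$ can be rewritten as

$$\langle q-q',y'-y\rangle\le G(q,y)+G(q',y').$$

Apply it to the pairs $(q(t),y_2(t))$ and $(q(s),y_1(s))$. The multiplier $p$ cancels, and we obtain

$$\langle a(t)-a(s),y_1-y_2\rangle\le\epsilon|y_1-y_2|\,|a(t)-a(s)|+2M'\omega(h).$$

Interchanging $s$ and $t$ completes the proof of (4). ∎

## 3 An Obstruction to Existence

**Proposition 2** *Let $H(t,q)$ be finite and convex in $q$. Suppose that $|H(t,q)-H(t',q)|\le k_R\,\omega(|t-t'|)$ for $|q|\le R$, for every $R$. If $H(t,\cdot)$ fails to be differentiable at $a(t)$ for $t$ in a set of positive measure, then $a$ is not $\omega$-universal.*

**Proof.** Fix $R>\sup|a|$ and set

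$$f_0(t,y)=\max_{|q|\le R}\{\langle q,y\rangle-H(t,q)\}.$$

The minimizers of $f_0(t,y)-\langle a(t),y\rangle$ form the set $\partial_qH(t,a(t))$, which lies in a fixed ball $|y|\le N$. On a set $T$ of positive measure we can select distinct minimizers $y_1(t),y_2(t)$ measurably. After shrinking $T$, one open ball $B$ contains all their midpoints and none of the points $y_i(t)$. Put

$$f(t,y)=f_0(t,y)+\operatorname{dist}(y,R^n\setminus B)+(|y|-N)_+^2 .$$

Let $m(t)$ be the minimum of $f(t,y)-\langle a(t),y\rangle$ over $y$. For $t\in T$ it is attained at $y_1(t)$ and $y_2(t)$, but not at their midpoint. For $t\notin T$, let $y_1(t)=y_2(t)$ be a measurable choice of minimizer. These selections are bounded, so $\bar x(t)=\frac12\int_0^t(y_1+y_2)$ is Lipschitz.

The data

$$L(t,x,y)=f(t,y)+|x-\bar x(t)|^2,\qquad l(\xi,\eta)=|\xi|^2$$

satisfy $(A_1)$–$(A_3)$, and $J_a\ge\int m\,dt$. Equality would require that $x=\bar x$ and that $\dot{\bar x}(t)$ attain $m(t)$ almost everywhere. This fails on $T$.

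On the other hand, let the velocity alternate between $y_1(t)$ and $y_2(t)$ on $2\nu$ equal subintervals. The resulting arcs from the origin converge uniformly to $\bar x$, and their costs tend to $\int m\,dt$. Thus the infimum is not attained. ∎

## 4 Proof of Theorem 1

By Lemma 1 and Proposition 1, the positive assertions follow once (4) is violated at almost every $t_0$, for every $e$. We use $\epsilon=1/4$.

For (a), take unit vectors $e_k$ having every unit vector as a cluster point. Take $\delta_k>0$ with $\sum\delta_k$ as small as desired and $\delta_{k+1}/\delta_k\to0$. Choose $h_k\to0$ recursively so that

$$\omega(h_k)+h_k\sum_{j<k}\delta_j/h_j=o(\delta_k),$$

and set

$$a(t)=\sum_k\delta_ke_k\cos(2\pi t/h_k).$$

Uniformly for $s,t\in[t_0,t_0+h_k]$,

$$a(t)-a(s)=\delta_k\big[\cos(2\pi t/h_k)-\cos(2\pi s/h_k)\big]e_k+o(\delta_k).$$

Any subset of measure at least $3h_k/4$ contains points $s,t$ for which the bracket is at least $1$. Along a subsequence with $e_k\to e$, inequality (4) therefore fails for every fixed $M$. So $a$ is nowhere $\omega$-flat.

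For (b), let $W$ be the Brownian path. We use the small-time form of Strassen's law [11]. For fixed $t_0$, almost surely, the uniform cluster points as $h\to0$ of

$$s\mapsto\frac{W(t_0+hs)-W(t_0)}{\sqrt2\,\Lambda(h)},\qquad s\in[0,1],$$

are exactly the arcs $g$ with $g(0)=0$ and $\int|\dot g|^2\le1$. By Fubini's theorem, almost every path has this property at almost every $t_0$.

At such a point, take the cluster point $g(s)=se$. A subset of $[t_0,t_0+h]$ of measure at least $3h/4$ contains two points at distance at least $h/2$. Hence (4) fails along a sequence $h\to0$ whenever $\omega=o(\Lambda)$.

For the negative assertion, let $W_1$ be the first coordinate of $W$. By the law of the iterated logarithm on both sides of $t$ and Fubini's theorem, almost every path satisfies

$$\limsup_{s\to t}|W_1(s)-W_1(t)|/\Lambda(|s-t|)<\infty\quad\text{for almost every } t.$$

Suppose $\liminf\omega/\Lambda>0$. Then for some $C$ the closed set

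$$T=\{t:|W_1(s)-W_1(t)|\le C\omega(|s-t|)\text{ for all } s\in[0,1]\}$$

has positive measure. Since $\omega$ is subadditive, the function $b(s)=\min_{t\in T}\{W_1(t)+C\omega(|s-t|)\}$ has modulus $C\omega$ and equals $W_1$ on $T$. Proposition 2 applies to $H(t,q)=|q_1-b(t)|$. ∎

## 5 Proof of Theorem 2

Proposition 2 shows that (a) implies (b).

Assume (b), and let $H(t,x,q)=\max_y\{\langle q,y\rangle-L(t,x,y)\}$. The maximizers are bounded when $(x,q)$ is bounded, so $H$ is locally Lipschitz. Outside a set of arbitrarily small measure, given arcs $x,p$ agree with Lipschitz arcs $\tilde x,\tilde p$. By (b), the function $q\mapsto H(t,\tilde x(t),\tilde p(t)+q)$ is differentiable at $a(t)$ for almost every $t$. At the times of agreement, every minimizer of (2) is a subgradient of this function at $a(t)$. This proves (c).

Assume (c), and let $(x,\mu)$ be a relaxed minimizer. The convexification $\bar L$ of $L$ in $y$ is the conjugate of $H$ in $q$. It is superlinear in $y$ and, by the argument just used for $H$, locally Lipschitz. By Carathéodory's theorem and measurable selection, $x$ minimizes $\int[\bar L-\langle a,\dot x\rangle]\,dt$ among the arcs with the same endpoints, and

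$$\int L(t,x(t),y)\,d\mu_t(y)=\bar L(t,x(t),\dot x(t))\quad\text{a.e.} \tag{5}$$

We use two known facts about minimizers with fixed endpoints. Both concern integrands that are measurable in $t$, bounded on bounded sets, and locally Lipschitz in $(x,y)$ uniformly in $t$.

- If the integrand is convex and uniformly superlinear in $y$, a minimizer is locally Lipschitz on an open set of full measure (Clarke and Vinter [6]).
- A Lipschitz minimizer satisfies the Weierstrass condition with an absolutely continuous multiplier ([12, Theorem 1]).

Consequently, on each compact interval in that open set there is an absolutely continuous $p$ such that $\dot x(t)$ minimizes $\bar L(t,x(t),y)-\langle p(t)+a(t),y\rangle$ almost everywhere. This function has the same minimum value as (2). By (5), $\mu_t$ is concentrated on the minimizers of (2), and by (c) it is a Dirac measure. Lemma 1 gives (a).

Finally, let $n=1$. If $a$ agrees with a Lipschitz function $b$ on a set of positive measure, then $H=|q-b(t)|$ violates (b). Conversely, if (b) fails, there are rationals $\alpha<\beta$ and a set $T$ of positive measure on which $[\alpha,\beta]\subset\partial_qH(t,a(t))$. For $s,t\in T$ with $a(s)\ge a(t)$,

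$$H(t,a(s))-H(t,a(t))\ge\beta\,(a(s)-a(t)),$$
$$H(s,a(t))-H(s,a(s))\ge\alpha\,(a(t)-a(s)).$$

Adding gives $(\beta-\alpha)|a(s)-a(t)|\le C|s-t|$. So $a$ is Lipschitz on $T$, and its restriction to $T$ has a Lipschitz extension. ∎

## 6 Double Integrals – Two Lemmas

The Rudin–Shapiro signs [14] are the coefficients $\eta_j=\pm1$ of the polynomials $P_s$ defined by

$$P_0=Q_0=1,\qquad P_{s+1}=P_s+\zeta^{2^s}Q_s,\qquad Q_{s+1}=P_s-\zeta^{2^s}Q_s.$$

On the unit circle, $|P_s|^2+|Q_s|^2=2^{s+1}$. Every dyadic block of $2^s$ signs gives $\pm P_s$ or $\pm Q_s$. Every interval $I$ of nonnegative integers is a disjoint union of dyadic blocks, at most two of each length. Hence $|\sum_{j\in I}\eta_j\zeta^j|\le C\sqrt{|I|}$ for $|\zeta|=1$. Summation by parts extends this to

$$\Big|\sum_{j\in I}\alpha_j\eta_j\zeta^j\Big|\le C\sqrt{|I|}\,\max_{j\in I}|\alpha_j| \tag{6}$$

for monotone real weights $\alpha_j$. For a positive integer $N$ define

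$$c_j(z)=\eta_{j+4N}\cos(Nz_1+jz_2),\qquad g_N=N^{-1/2}\sum_{|j|\le4N}c_j .$$

By (6), the functions $g_N$ are uniformly bounded.

**Lemma 3** *There are absolute constants $c,C>0$ such that the following hold for $|\sigma|\le3$.*

*(a) For each integer $1\le m\le N$ there is a trigonometric polynomial $\psi$ with*
$$|\psi|\le1,\qquad|\partial_1\psi|\le1,\qquad|\partial_2\psi-\sigma\partial_1\psi|\le m/N,$$
*such that the mean value of $g_N\partial_1\psi$ is at least $c\sqrt{m/N}$.*

*(b) For each $M\ge1$ there are trigonometric polynomials $g',g'',b$ with $g_N=g'+g''$ and*
$$|g'|\le C\sqrt{M/N},\qquad|g''|\le C,\qquad|b|\le C\sqrt{N/M},$$
*such that the field $(g''+\sigma b,\,-b)$ has zero divergence.*

**Proof.** (a) The interval $I=\{j:|j-\sigma N|\le m\}$ lies in $[-4N,4N]$ and has $2m$ or $2m+1$ elements. Put

$$\psi=\frac{c}{N\sqrt m}\sum_{j\in I}\eta_{j+4N}\sin(Nz_1+jz_2).$$

Then

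$$\partial_1\psi=\frac c{\sqrt m}\sum_{j\in I}c_j,\qquad\partial_2\psi-\sigma\partial_1\psi=\frac c{\sqrt m}\sum_{j\in I}\Big(\frac jN-\sigma\Big)c_j.$$

For small $c$ the three bounds follow from (6). By orthogonality, the mean of $g_N\partial_1\psi$ is $c|I|/(2\sqrt{mN})$.

(b) Let $g'$ consist of the terms of $g_N$ with $|j-\sigma N|\le M$, and let $g''$ consist of the others. Their bounds follow from (6). Set

$$b=\sqrt N\sum\frac{c_j}{j-\sigma N},$$

where the sum runs over the indices of $g''$. Termwise differentiation gives $\partial_2b-\sigma\partial_1b=\partial_1g''$. The indices with $2^sM<|j-\sigma N|\le2^{s+1}M$ form at most two intervals, and by (6) they contribute at most $C\sqrt{N/(2^sM)}$ to $|b|$. Summing over $s\ge0$ finishes the proof. ∎

The second lemma tells how much a gradient can oscillate at no greater cost than a given mixture of gradients.

**Lemma 4** *Let $Y$ be an integrable random vector in $R^2$ with mean zero and $d=\mathbb E|Y_1|>0$. Let $\sigma$ minimize $\mathbb E|Y_2-\sigma Y_1|$, and let $\rho$ be the minimum. Then $|\sigma|d\le2\mathbb E|Y_2|$. Moreover, every finite convex function $G\ge0$ with $G(0)=0$ satisfies*

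$$G(y)\le\mathbb E\,G(Y)\quad\text{when }|y_1|\le d/6,\ \ |y_2-\sigma y_1|\le\rho/6 .$$

**Proof.** The first claim follows from $\rho\le\mathbb E|Y_2|$ and the triangle inequality.

Let $Z$ be the closure of the convex set of vectors $\mathbb E[\alpha Y]$, where $\alpha$ ranges over random variables with values in $[0,1]$. On $Z$ we have $G\le\mathbb E\,G(Y)$, by Jensen's inequality and $G(\alpha Y)\le G(Y)$. Since $Y$ has mean zero, the support function of $Z$ is $w\mapsto\frac12\mathbb E|\langle w,Y\rangle|$.

For real $w_1,w_2$, the number $\mathbb E|w_1Y_1+w_2(Y_2-\sigma Y_1)|$ is at least $|w_2|\rho$, by the choice of $\sigma$. It is also at least $|w_1|d-|w_2|\rho$. It is therefore at least $(|w_1|d+|w_2|\rho)/3$. Comparing support functions shows that $Z$ contains the stated parallelogram. ∎

## 7 Proof of Theorem 3

**Step 1 – The tilt.** Take a large integer $N_1$, and set $N_{k+1}=N_k^4$ and $\tau_k=N_k^{-1/4}$. We define $a=\sum_ka_k$ recursively. Given $a_1,\dots,a_{k-1}$, choose $0<r_k^+\le1/N_k$ so that $\omega(r_k^+)\le1/N_k$ and $\sum_{j<k}a_j$ oscillates by at most $1/N_k$ on discs of radius $r_k^+$. Put

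$$r_k^-=r_k^+\exp(-4^{N_k}),\qquad\lambda_k=r_k^-/N_k .$$

For odd $k$ let

$$a_k(z)=\big(\tau_k\,g_{N_k}(z/\lambda_k),\,0\big).$$

For even $k$ use the same formula with the two coordinates interchanged, both in the argument and in the value. The series converges uniformly, its sum is small when $N_1$ is large, and $\sum_{j>k}|a_j|\le C/N_k$.

Define relaxed pairs $(u,\mu)$ as in Section 2, with $\mu_z$ having barycenter $\nabla u(z)$. Lemma 1 holds with the same proof, using $(B_1)$ and the compact embedding of $W^1_\gamma(\Omega)$ in $C(\bar\Omega)$. It suffices to prove that every relaxed minimizer $(u,\mu)$ is ordinary.

**Step 2 – Choice of a point and a scale.** Let $\beta(z,r)$ be the minimum, over affine functions $\ell$, of the mean of $|u-\ell|/r$ on the disc of center $z$ and radius $r$. Here $u$ is extended to $W^1_\gamma(R^2)$. By Dorronsoro's theorem [7],

$$\int_0^1\beta(z,r)^2\,\frac{dr}r<\infty\quad\text{for almost every } z. \tag{7}$$

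Almost every $z_0\in\Omega$ satisfies (7) and, because $\gamma>2$, is a point of differentiability of $u$. Almost every $z_0$ is also a Lebesgue point of $\nabla u$, of $\int|y|^\gamma d\mu_z$, and of

$$d_i(z)=\int|y_i-\partial_iu(z)|\,d\mu_z(y),\qquad i=1,2 .$$

Suppose that $\mu_{z_0}$ is not a Dirac measure at such a point. We may assume that $d_1(z_0)\ge d_2(z_0)$, so that $d_1(z_0)>0$, and let $k\to\infty$ through odd values. In the other case we would use even values.

We drop the index $k$ from $N,\tau,\lambda$ and write $g(z)=g_N(z/\lambda)$. Constants may depend on the problem and on $z_0$, but not on $k$.

By (7) there is an $r\in[r_k^-,r_k^+]$ with $\beta(z_0,r)\le C2^{-N}$. Let $D$ be the disc of center $z_0$ and radius $r$. Let $\chi$ be a fixed nonzero smooth cutoff function, with values in $[0,1]$, rescaled so as to have compact support in $D$. Write

$$\operatorname{Av}(F)=\int\chi F\,dz\Big/\int\chi\,dz,\qquad\xi=\operatorname{Av}(\nabla u).$$

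Then $\xi\to\nabla u(z_0)$ and $\operatorname{Av}(|\nabla u-\xi|)\to0$.

Integration by parts shows that the affine function $\ell$ attaining $\beta(z_0,r)$ has gradient $\xi+O(2^{-N})$. We may therefore change its gradient to $\xi$ while keeping the mean of $|u-\ell|$ below $Cr2^{-N}$. By differentiability, $|u-u(z_0)|\le Cr$ on $D$, and then also $|u-\ell|\le Cr$ on $D$. Interpolation gives

$$\Big(\frac1{|D|}\int_D|u-\ell|^\gamma dz\Big)^{1/\gamma}\le Cr2^{-N/\gamma}=O(r/N^2). \tag{8}$$

By construction, $\omega(r)\le1/N$, $\lambda/r\le1/N$, and

$$a=a^0+(\tau g,0)+O(1/N)\quad\text{on } D, \tag{9}$$

where $a^0$ is a constant vector, bounded independently of $k$.

**Step 3 – The competitor.** Let $Y$ have the distribution of $y-\xi$ under the probability measure $\operatorname{Av}(\mu_z)$. Then $\mathbb EY=0$ and $\mathbb E|Y_i|\to d_i(z_0)$. Take $d,\sigma,\rho$ from Lemma 4. For large $k$ we have $d\ge d_1(z_0)/2$, $|\sigma|\le3$ and $\rho\le C$. The integer $m=\min\{N,\lfloor N\rho\rfloor+1\}$ satisfies

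$$m/N\le\rho+1/N,\qquad\rho\le Cm/N .$$

With $\psi$ from Lemma 3(a), put

$$\phi(z)=\epsilon_0\lambda\psi(z/\lambda),\qquad\epsilon_0=\tfrac16\min\{1,d_1(z_0)/2\}.$$

Then $|\phi|\le\lambda$, and $\nabla\phi$ is bounded and lies within $1/N$ of the parallelogram in Lemma 4.

Let $\bar f$ be the convexification of $f=L(z_0,u(z_0),\cdot)$. Choose $q\in\partial\bar f(\xi)$ and set

$$G(y)=\bar f(\xi+y)-\bar f(\xi)-\langle q,y\rangle .$$

These functions are locally Lipschitz uniformly in $k$. Lemma 4 therefore gives the pointwise bound

$$G(\nabla\phi)\le\mathbb E\,G(Y)+O(1/N). \tag{10}$$

Our competitor is $v=u+\chi(\ell+\phi-u)$. Its gradient is

$$\nabla v=(1-\chi)\nabla u+\chi(\xi+\nabla\phi)+w,\qquad w=(\ell+\phi-u)\nabla\chi .$$

By (8), the mean of $|w|^\gamma$ on $D$ is $O(N^{-\gamma})$. On $D$, choose measurably probability measures $\mu'_z$ with barycenter $\nabla v(z)$ and $\int f\,d\mu'_z=\bar f(\nabla v(z))$. Keep $\mu'=\mu$ outside $D$. The growth assumptions give $\int|y|^\gamma d\mu'_z\le C(1+|\nabla v|^\gamma)$ on $D$.

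**Step 4 – A lower estimate.** Both $u$ and $v$ stay within $Cr$ of $u(z_0)$ on $D$. By $(B_2)$, replacing $L$ by $f$ there changes the costs of $(u,\mu)$ and $(v,\mu')$ by $O(|D|/N)$. Minimality and $\bar f\le f$ imply

$$\int_D\Big[\int\bar f\,d\mu_z-\langle a,\nabla u\rangle\Big]dz\le\int_D\big[\bar f(\nabla v)-\langle a,\nabla v\rangle\big]dz+O(|D|/N).$$

As a convex function with growth of order $\gamma$, $\bar f$ satisfies

$$|\bar f(y+w)-\bar f(y)|\le C|w|(1+|y|+|w|)^{\gamma-1}.$$

By Hölder's inequality we may delete $w$ from $\nabla v$ at the cost of another $O(|D|/N)$. By convexity,

$$\bar f\big((1-\chi)\nabla u+\chi(\xi+\nabla\phi)\big)\le(1-\chi)\int\bar f\,d\mu_z+\chi\bar f(\xi+\nabla\phi).$$

Cancelling the terms with factor $1-\chi$, we obtain

$$\operatorname{Av}\Big(\int\bar f\,d\mu_z-\langle a,\nabla u\rangle\Big)\le\operatorname{Av}\big(\bar f(\xi+\nabla\phi)-\langle a,\xi+\nabla\phi\rangle\big)+O(1/N).$$

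Insert (9), and use $\operatorname{Av}(\nabla u)=\xi$ and $\operatorname{Av}(\nabla\phi)=O(\lambda/r)$. The result is

$$\mathbb E\,G(Y)+\tau\operatorname{Av}(g\,\partial_1\phi)\le\operatorname{Av}(G(\nabla\phi))+\tau\Gamma+O(1/N),$$

where

$$\Gamma=\operatorname{Av}\big(g\,\partial_1(u-\ell)\big).$$

By (10), the terms containing $G$ can be dropped. The function $g\,\partial_1\phi$ is bounded and $2\pi\lambda$-periodic, so its weighted average differs from its mean value by $O(\lambda/r)$. Since $\tau=N^{-1/4}$, Lemma 3(a) yields

$$\Gamma\ge c\epsilon_0\sqrt{m/N}-O(N^{-3/4}). \tag{11}$$

**Step 5 – An upper estimate and conclusion.** Fix $K\ge1$. Apply Lemma 3(b) with $M=Km$, evaluating $g',g'',b$ at $z/\lambda$. With $V=(g''+\sigma b,-b)$ we have

$$g\,\partial_1(u-\ell)=g'\,\partial_1(u-\ell)+b\,(\partial_2-\sigma\partial_1)(u-\ell)+\langle V,\nabla(u-\ell)\rangle .$$

The average of the first term is $o(\sqrt{m/N})$, because $\operatorname{Av}(|\nabla u-\xi|)\to0$.

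By Jensen's inequality, $\operatorname{Av}(|(\partial_2-\sigma\partial_1)(u-\ell)|)\le\rho\le Cm/N$. So the average of the second term is at most $CK^{-1/2}\sqrt{m/N}$, with $C$ independent of $K$.

Finally, $V$ has zero divergence and $|V|\le C\sqrt N$. Integration by parts and (8) show that the average of the third term is $O(N^{-3/2})$.

Compare these estimates with (11), divide by $\sqrt{m/N}\ge N^{-1/2}$, and let $k\to\infty$. We get

$$c\epsilon_0\le CK^{-1/2},$$

which is false for large $K$. Hence $\mu_z$ is a Dirac measure almost everywhere, and the theorem is proved. ∎

## 8 Examples

The first example shows why a modulus must be prescribed, and why the perturbation must act on the velocity. The second shows that the scalar criterion in Theorem 2 cannot be applied one direction at a time.

**Example 1.** Let $a$ be any tilt on $[0,1]$. By Lusin's theorem, its first coordinate agrees on a set of positive measure with a continuous function $b$. Proposition 2, with $H=|q_1-b(t)|$ and a modulus of $b$, gives a continuous integrand for which $J_a$ has no minimizer. Thus no tilt serves all continuous integrands, and in particular none serves all integrands that are measurable in $t$, as those of [12] are. One tilt does serve all Hölder exponents: apply Theorem 1(a) to a modulus equal to $1/\log(1/h)$ near zero.

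A perturbation $\int\langle F(t),x(t)\rangle\,dt$ with summable $F$ amounts, up to endpoint terms, to an absolutely continuous tilt. Such a tilt agrees with a Lipschitz function on a set of positive measure. By Proposition 2 it is universal for no modulus.

**Example 2.** Let $n=2$, let $W$ be a scalar Brownian path, and put $a(t)=(\cos W(t),\sin W(t))$. By Theorems 1 and 2, almost surely $W$ agrees with no Lipschitz function on a set of positive measure. In particular, all its level sets are null. Inverting the cosine locally, we see that no projection $\langle a,e\rangle$ with $|e|=1$ agrees with a Lipschitz function on a set of positive measure either.

Yet $a$ is not universal even for the Lipschitz modulus. The convex function $H(q)=(|q|-1)_+$ is differentiable at none of the points $a(t)$.

We do not know whether Theorem 3 extends to three or more independent variables. Its proof depends on the fact that the waves within an angle $\rho$ of a given direction have total strength of order $\sqrt\rho$, which is much larger than $\rho$. In $d$ variables the corresponding count gives $\rho^{(d-1)/2}$, so the present argument stops at $d=2$.
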